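# A Flat Butterfly Relaxation for MPCCs under an Error Bound: M-Stationarity for C¹ Data and Strong Stationarity for Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We modify the butterfly relaxation of Migot, Haddou and Dussault so that all constraints share one width, which vanishes to infinite order when some complementarity pair becomes biactive. For continuously differentiable data, a local error bound alone implies that limits of KKT points of the sub-problems are M-stationary. For analytic or semialgebraic data, either the method stops at a strongly stationary point or its limit points are strongly stationary. This needs no constraint qualification at a limit with a biactive pair, and it needs the error bound or MPCC-CCP at other limits. Both results allow approximate KKT points, with a tolerance tied to the width. The price is that nothing is relaxed at biactive points. We show that some such restriction is unavoidable for schemes that relax only the complementarity set, independently of the data. We also show that the original butterfly method can converge to a point that is not M-stationary under MPCC-CRSC.

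**Keywords:** MPCC - relaxation methods - strong stationarity - error bound - o-minimal structure

**AMS Subject Classification:** 90C30, 90C33, 49M37, 65K05

## 1 Introduction

This paper deals with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge 0, \tag{MPCC}$$

where $f,g,h,G,H$ are continuously differentiable and $G,H$ have $q\ge1$ components. The $i$-th pair is *biactive* at $x$ if $G_i(x)=H_i(x)=0$.

When (MPCC) is written as a non-linear program with product constraints, its KKT points are its strongly (S-) stationary points, but the Mangasarian-Fromovitz condition fails at every feasible point [7]. Relaxation methods enlarge the feasible set to gain regularity, and they lose stationarity in the limit.

Scholtes [17] uses the constraints $G_i(x)H_i(x)\le t$. His limits are C-stationary under MPCC-LICQ. They are S-stationary if, in addition, a second-order condition holds and the biactive multipliers do not vanish. Steffensen and Ulbrich [18] relax only near the corner.

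Kadrani, Dussault and Benchakroun [9] obtain M-stationary limits from first-order information. So do Kanzow and Schwartz [11], who impose $\varphi(G_i(x)-t,H_i(x)-t)\le0$ with

$$\varphi(a,b)=\begin{cases}ab&\text{if }a+b\ge0,\\ -\tfrac12(a^2+b^2)&\text{if }a+b<0.\end{cases}\tag{1}$$

Ramos [15] proves that the cone-continuity property MPCC-CCP suffices for these two methods. The effect of inexact solves is studied in [12, 6]. More recently, Lämmel and Shikhman [13] obtain S-stationary limits for a disjunctive form of the scheme of [11], under MPCC-LICQ and with non-vanishing biactive multipliers. Their Example 1 shows that the last assumption cannot be dropped, even for quadratic data.

The butterfly relaxation of Migot, Haddou and Dussault [14] joins two wings at the origin. Its main theorem [14, Theorem 4.5] asserts that limits are M-stationary under a constant rank condition, MPCC-CRSC. The authors also show on an example that joining the wings at the origin can remove a spurious M-stationary point, and they ask how such points might be avoided in general. Our numbering and our counterexample refer to the 2016 version. A 2018 revision uses a variant called MPCC-GCRSC and adds a stronger statement for affine data.

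We develop their observation into a new scheme, the *flat butterfly relaxation*, and prove the following.

1. For $C^1$ data, a local error bound at the limit gives stationarity with respect to the limiting normal cone of the feasible set, and hence M-stationarity (Theorem 4.1). The error bound is strictly weaker than MPCC-CRSC, once the definition of the latter is corrected (Section 2.3).
2. For tame data, such as analytic or semialgebraic data, either the method stops at an S-stationary point or its limits are S-stationary (Theorem 4.2 and Corollary 4.1). A constraint qualification, namely the error bound or MPCC-CCP, is needed only at limits without biactive pairs. No second-order or non-degeneracy assumption is used.
3. Both conclusions apply to local minimizers of the sub-problems. For local minimizers, both fail on polynomial examples for every scheme mentioned above (Theorem 5.1).

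These results concern the modified scheme. For the original scheme, the assertion under MPCC-CRSC is false (Example 3.1). The gain also has a cost. At biactive points our sub-problem is as degenerate as (MPCC), and our tolerance for inexact solves is much tighter than that of [14].

Some ingredients have known counterparts in non-linear programming. Error bounds are used to bound augmented Lagrangian multipliers in [1, 10]. Łojasiewicz-type arguments control the product of multiplier and violation in [3], and they give regularity of perturbed tame constraints in [4]. The main new step here is Lemma 4.1.

Section 2 collects definitions and tools. Section 3 presents the scheme. Section 4 treats convergence, existence of multipliers and inexact solves. Section 5 compares the scheme with other relaxations.

**Notations:** The norm is Euclidean and $\mathcal B(x,R)$ is a closed ball. For a vector function $g$, the columns of $\nabla g$ are the gradients of its components.

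## 2 Preliminaries

### 2.1 Non-Linear Programming

**Definition 2.1.** A point $x$ is *$\epsilon$-stationary* for $\min\{f(x):\psi_j(x)\le0\ \forall j\}$ if there is $\lambda\ge0$ with

$$\Big\|\nabla f(x)+\sum_j\lambda_j\nabla\psi_j(x)\Big\|\le\epsilon,\qquad \psi_j(x)\le\epsilon,\qquad |\lambda_j\psi_j(x)|\le\epsilon\quad\forall j.$$

For $\epsilon=0$ it is a KKT point.

MFCQ holds at a feasible point if no non-trivial non-negative combination of the active gradients vanishes.

For a closed set $X$, the regular normal cone $\widehat N_X(x)$ is the polar of the tangent cone. The limiting normal cone $N_X(x)$ consists of the limits of vectors $v^k\in\widehat N_X(x^k)$ with $x^k\to x$ in $X$.

### 2.2 Mathematical Programs with Complementarity Constraints

Let $\mathcal Z$ be the feasible set of (MPCC), let $x^*\in\mathcal Z$, and let $\mathcal I_g$ index the active components of $g$. The sets $\mathcal I^{+0}$, $\mathcal I^{0+}$ and $\mathcal I^{00}$ index the pairs with $G_i>0=H_i$, with $G_i=0<H_i$ and with $G_i=H_i=0$ at $x^*$.

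**Definition 2.2.** The point $x^*$ is *weakly stationary* if

$$-\nabla f(x^*)=\nabla g(x^*)\lambda^g+\nabla h(x^*)\lambda^h-\nabla G(x^*)\lambda^G-\nabla H(x^*)\lambda^H,$$

where $\lambda^g\ge0$ is supported on $\mathcal I_g$, $\lambda^G=0$ on $\mathcal I^{+0}$ and $\lambda^H=0$ on $\mathcal I^{0+}$. It is

- *M-stationary* if, moreover, each $i\in\mathcal I^{00}$ has $\lambda_i^G\lambda_i^H=0$ or $\lambda_i^G,\lambda_i^H>0$;
- *S-stationary* if, moreover, each $i\in\mathcal I^{00}$ has $\lambda_i^G,\lambda_i^H\ge0$.

The three notions agree when $\mathcal I^{00}=\emptyset$. An S-stationary point satisfies $-\nabla f(x^*)\in\widehat N_{\mathcal Z}(x^*)$.

Let $K(x)$ be the set of vectors $\nabla g(x)\lambda^g+\nabla h(x)\lambda^h-\nabla G(x)\lambda^G-\nabla H(x)\lambda^H$, where $\lambda$ obeys the support and sign rules of M-stationarity at $x^*$. Define the residual

$$\rho(x)=\max\big\{0,\ \max_i g_i(x),\ \max_i|h_i(x)|,\ \max_i|\min(G_i(x),H_i(x))|\big\}.$$

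**Definition 2.3.** *MPCC-CCP* holds at $x^*$ if $\limsup_{x\to x^*}K(x)\subset K(x^*)$. The *error bound* holds at $x^*$ if $\operatorname{dist}(x,\mathcal Z)\le\kappa\rho(x)$ for some $\kappa$ and all $x$ near $x^*$.

The next statement is the special case of [8, Theorem 4.1] that we need.

**Theorem 2.1 ([8]).** *If the error bound holds at $x^*$, then $N_{\mathcal Z}(x^*)\subset K(x^*)$. In that case $-\nabla f(x^*)\in N_{\mathcal Z}(x^*)$ implies M-stationarity.*

A *branch* is a labelled family $(c_j)_{j\in J}$ made of all the functions $g_i$, $\pm h_i$, $-G_i$, $-H_i$ and, for each pair, one chosen member, $G_i$ or $H_i$. It is *adapted* to $x$ if each chosen member equals $\min(G_i,H_i)$ at $x$. Since $|\min(a,b)|=\max\{\min(a,b),-a,-b\}$, every branch satisfies

$$\rho(x)\le\max\{0,\max_jc_j(x)\},\quad\text{with equality if the branch is adapted to }x.\tag{2}$$

### 2.3 The Error Bound and MPCC-CRSC

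For a partition $(A,B,C)$ of $\mathcal I^{00}$, let $T$ be the family

$$g_i\ (i\in\mathcal I_g),\quad \pm h_i,\quad \pm G_i\ (i\in\mathcal I^{0+}),\quad \pm H_i\ (i\in\mathcal I^{+0}),\quad -G_i,-H_i\ (i\in A),\quad G_i\ (i\in B),\quad H_i\ (i\in C).$$

Let $T_-$ consist of the members that have a positive coefficient in some vanishing non-negative combination of the gradients of $T$ at $x^*$.

**Definition 2.4.** *MPCC-CRSC* holds at $x^*$ if the gradients of $T_-$ have constant rank near $x^*$, for every partition such that $T_-$ contains all $G_i$ $(i\in B)$ and all $H_i$ $(i\in C)$.

This is the condition CRSC of [2], applied to the partitions used in [14, Definition 2.11]. That definition selects the subfamily through the whole cone $K(x^*)$, rather than through the cone of the partition.

Read literally, it is not a constraint qualification. For the constraints $x_1^2\le0$, $0\le x_1\perp x_2\ge0$, it selects all three gradients, whose rank is constant. Yet the origin minimizes $x_2-x_1$ with $(\lambda^G,\lambda^H)=(-1,1)$. We therefore use Definition 2.4.

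**Proposition 2.1.** *MPCC-CRSC implies the error bound.*

*Proof.* Suppose that $y^k\to x^*$ and $\operatorname{dist}(y^k,\mathcal Z)>k\rho(y^k)$. Let $x^k$ minimize $\rho(x)+\|x-y^k\|/k$. Then $\|x^k-y^k\|\le k\rho(y^k)<\operatorname{dist}(y^k,\mathcal Z)$. Hence $x^k\to x^*$ and $\rho_k:=\rho(x^k)>0$.

Along a subsequence, one branch is adapted to all $x^k$. By (2), $x^k$ locally minimizes $\max_jc_j+\|\cdot-y^k\|/k$. So some convex combination of the gradients $\nabla c_j(x^k)$ with $c_j(x^k)=\rho_k$ has norm at most $1/k$. Passing to the limit gives $S\subset J$ and weights $\mu_j>0$ with sum one such that, along a subsequence,

$$\sum_{j\in S}\mu_j\nabla c_j(x^*)=0,\qquad c_j(x^k)=\rho_k\quad(j\in S).$$

Let $B$ and $C$ collect the $i\in\mathcal I^{00}$ for which $G_i$, respectively $H_i$, belongs to $S$, and let $A$ be the rest. For $i\in B\cup C$ both members of the pair are positive at $x^k$, so $-G_i$ and $-H_i$ are not in $S$. All members of $S$ vanish at $x^*$. Thus $S\subset T_-$, and Definition 2.4 applies to this partition. Moreover, every member of $T$ is at most $\rho_k$ at $x^k$ for large $k$.

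Let $w(x)$ list members of $T_-$ whose gradients at $x^*$ form a basis of the span of all gradients of $T_-$. By the constant rank theorem, each $c\in T_-$ is locally a $C^1$ function of $w$, so $c=a_c^Tw+o(\|w\|)$.

The vectors $a_c$ include the unit vectors. Summing the combinations that define $T_-$ shows that they also have a vanishing combination with all coefficients positive. Therefore $\max_ca_c^Tw\ge\gamma\|w\|$ for some $\gamma>0$, which gives $\|w(x^k)\|=O(\rho_k)$. Since $\sum_{j\in S}\mu_ja_{c_j}=0$, we reach the contradiction $\rho_k=\sum_{j\in S}\mu_jc_j(x^k)=o(\rho_k)$. □

The converse is false. At the origin, the system $x_1x_2\le0$, $0\le x_1\perp1\ge0$ satisfies the error bound, but it satisfies neither MPCC-CRSC nor MPCC-CCP.

### 2.4 Tame Data

We call the data *tame* at $x^*$ if their restrictions to an open ball around $x^*$ are definable in one polynomially bounded o-minimal structure. Real analytic data and semialgebraic $C^1$ data are tame at every point. We use the following facts about such a structure, for which we refer to [5].

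- Sets described by first-order formulas in definable objects are definable, and so are derivatives.
- A definable family of non-empty sets has a definable selection.
- Definable sets and functions admit $C^1$ cell decompositions. In particular, a definable function of one variable is $C^1$ and monotone on some interval $(0,s_0)$.
- A point in the closure of a definable set is the limit of a definable curve in that set.
- A definable $\zeta:(0,a_0)\to(0,\infty)$ satisfies, for some $N$ and all small $a$,

$$a^N\le\zeta(a)\le a^{-N}.\tag{3}$$

A *horn* is a set $\{(a,b):0<a<a_0,\ 0<b<a^N\}$ with $0<a_0\le1$ and $N\in\mathbb N$. The intersection of two horns is a horn.

**Lemma 2.1.**

*(i) A definable subset of $\mathbb R^2$ either contains a horn or is disjoint from a horn.*

*(ii) If $u$ is a definable real function on a horn, then on a smaller horn $u$ is $C^1$ and*

$$|b\,\partial_bu|\le a^{-1/2}|u|,\qquad |a\,\partial_au|\le a^{-1/2}|u|.$$

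*Proof.* Take a $C^1$ cell decomposition compatible with the open positive quadrant and with the given set or function. One cell has the form $\{0<a<a_0,\ 0<b<\zeta(a)\}$, possibly with $\zeta=\infty$. By (3) it contains a horn. This proves (i) and the differentiability in (ii).

If $u$ vanishes on a horn, the estimates are trivial. Otherwise, by (i), $u$ has constant non-zero sign on a horn. If the first estimate holds on no horn, then (i) gives a horn, with exponent $N$, on which $b\,\partial_bu/u$ has constant sign and modulus above $a^{-1/2}$. Integration in $b$ yields

$$\Big|\log\frac{u(a,a^N/2)}{u(a,a^N/4)}\Big|\ge a^{-1/2}\log2,$$

which contradicts (3). If the second estimate holds on no horn, integration in $a$ gives in the same way

$$\Big|\log\frac{u(2a,a^N/2)}{u(a,a^N/2)}\Big|\ge(2a)^{-1/2}\log2,$$

which again contradicts (3). □

## 3 The Flat Butterfly Relaxation Method

### 3.1 Butterfly Relaxations

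The scheme of [14] keeps $g$ and $h$, imposes $G,H\ge-\bar r$, and requires $\varphi(F_{1i},F_{2i})\le0$, where

$$F_{1i}=H_i-t\theta_r(G_i),\qquad F_{2i}=G_i-t\theta_r(H_i).$$

The profile $\theta_r$ is concave, for instance $\theta_r(z)=z/(z+r)$ for $z\ge0$. The normal to a wing is tilted by at most $O(t/r)$. An unbounded multiplier can make this tilt survive in the limit.

**Example 3.1.** Consider

$$\min\ x_1-x_2-x_3\quad\text{s.t.}\quad x_3^2-x_2\le0,\quad 0\le x_1\perp x_2\ge0,\quad 0\le x_3\perp1\ge0.$$

Every family of constraint gradients that contains $\nabla G_2=(0,0,1)$ has constant rank. Hence MPCC-CRSC holds at the origin, both in the sense of Definition 2.4 and as printed in [14]. MPCC-CCP holds too, since $K(x)$ is constant. The origin is not M-stationary, because $\lambda_1^G=1$ and $\lambda_1^H=-1-\lambda^g<0$.

Take the profile above, $t=r^{3/2}$ and $r\to0$. Put

$$x_3=\frac{t}{1+r},\qquad x_2=x_3^2,\qquad x_1=\frac{rx_2}{t-x_2}\sim rt,\qquad \delta=t\theta_r'(x_1)\sim\frac tr.$$

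Then $g=F_{11}=F_{22}=0$, while $F_{21},F_{12}>0$. The active gradients are positive multiples of $(0,-1,2x_3)$, $(-\delta,1,0)$ and $(0,0,1)$. With $\lambda=\delta^{-1}-1$,

$$(1,-1,-1)+\lambda(0,-1,2x_3)+\delta^{-1}(-\delta,1,0)+(1-2\lambda x_3)(0,0,1)=0.$$

All three coefficients are positive for small $r$, since $\lambda x_3\sim r$. These exact KKT points converge to the origin. So [14, Theorem 4.5] fails even with $\epsilon_k=0$.

### 3.2 Flat Wings with a Common Width

Fix $r>0$. Let $\vartheta(z)=e^{-r/z}$ for $z>0$ and $\vartheta(0)=0$. Define

$$\beta(x)=\Big(\sum_{i=1}^q\|(G_i(x),H_i(x))\|^{-1}\Big)^{-1},\qquad \tau_t(x)=t\prod_{i=1}^q\vartheta\big(\|(G_i(x),H_i(x))\|\big)=t\,\vartheta(\beta(x)),$$

where $\beta(x)=0$ if some pair is biactive. Since $\vartheta(\|\cdot\|)$ is $C^\infty$ on $\mathbb R^2$, the width $\tau_t$ is as smooth as $G$ and $H$. Both $\tau_t$ and $\nabla\tau_t$ vanish where $\beta=0$, and both tend to zero locally uniformly as $t\to0$. Where $\beta>0$,

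$$\tau_t\le t\beta/r,\qquad \nabla\tau_t=r\tau_t\beta^{-2}\nabla\beta.\tag{4}$$

The *flat butterfly relaxation* with parameter $t>0$ is

$$\begin{aligned}\min_x\ &f(x)\\ \text{s.t. }\ &g_i(x)\le\tau_t(x),\quad \pm h_i(x)\le\tau_t(x),\quad -G_i(x)\le\tau_t(x),\quad -H_i(x)\le\tau_t(x),\\ &\Phi_i(x):=\varphi\big(G_i(x)-\tau_t(x),\,H_i(x)-\tau_t(x)\big)\le0.\end{aligned}\tag{$R_t$}$$

The function $\varphi$ is $C^1$ and has the sign of $\min(a,b)$. The feasible set of $(R_t)$ is therefore $\{\rho\le\tau_t\}$. It contains $\mathcal Z$, and each point of $\mathcal Z$ without biactive pairs satisfies all its constraints strictly.

**Lemma 3.1.** *A point $x$ with $\beta(x)=0$ is feasible for $(R_t)$ if and only if $x\in\mathcal Z$. It is a KKT point of $(R_t)$ if and only if it is S-stationary for (MPCC).*

*Proof.* Here $\tau_t(x)=0$ and $\nabla\tau_t(x)=0$, which gives the first claim. At a feasible point, $\nabla\Phi_i=G_i\nabla H_i+H_i\nabla G_i$. This is a positive multiple of $\nabla H_i$ on $\mathcal I^{+0}$, a positive multiple of $\nabla G_i$ on $\mathcal I^{0+}$, and zero on $\mathcal I^{00}$. Together with the other active gradients, these vectors generate exactly the right-hand sides allowed by S-stationarity. □

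**Algorithm 1.** Choose $t_k\downarrow0$. For $k=0,1,\dots$, compute a KKT point $x^k$ of $(R_{t_k})$, and stop if $\beta(x^k)=0$.

We treat exact and inexact solves together. Write $\beta_k=\beta(x^k)$, $\tau_k=\tau_{t_k}(x^k)$ and $\nabla\tau_k=\nabla\tau_{t_k}(x^k)$.

**Assumption (A).** We have $t_k>0$, $t_k\to0$ and $x^k\to x^*$. Each $x^k$ is $\epsilon_k$-stationary for $(R_{t_k})$, where $\epsilon_k\le\eta_k\beta_k^2\tau_k$ and $\eta_k\to0$.

Under (A), $x^*\in\mathcal Z$ by continuity. If $\beta_k=0$, then $\epsilon_k=0$ and $x^k$ is S-stationary.

When $\beta_k>0$, take a branch adapted to $x^k$ and define multipliers $\mu_j^k$ as follows. For $c_j$ among $g_i,\pm h_i,-G_i,-H_i$, let $\mu_j^k$ be the multiplier of $c_j\le\tau_{t_k}$. For the chosen member of pair $i$, let

$$\mu_j^k=\lambda_i^{\Phi,k}\big(\max(G_i(x^k),H_i(x^k))-\tau_k\big).$$

Set $M_k=\sum_j\mu_j^k$ and $S=\{j:c_j(x^k)\ge\tau_k/2\}$. There are finitely many branches and sets $S$. After splitting the sequence into finitely many subsequences, we may assume in all proofs that neither depends on $k$.

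**Lemma 3.2.** *Assume (A) and $\beta_k>0$ for all $k$. For large $k$ we have $\max(G_i(x^k),H_i(x^k))-\tau_k\ge\beta_k/2$, $\mu^k\ge0$ and $c_j(x^k)\le2\tau_k$ for all $i$ and $j$. Moreover,*

$$\mu_j^k|c_j(x^k)-\tau_k|=o(\beta_k\tau_k),\qquad \nabla f(x^k)+\sum_{j\in J}\mu_j^k\big(\nabla c_j(x^k)-\nabla\tau_k\big)=o(\beta_k\tau_k).\tag{5}$$

*Finally, $\mu_j^k\to0$ for $j\notin S$, and*

$$\nabla f(x^k)+\sum_{j\in S}\mu_j^k\big(\nabla c_j(x^k)-\nabla\tau_k\big)\to0.\tag{6}$$

*Proof.* The sequence $\beta_k$ is bounded, so $\epsilon_k=o(\beta_k\tau_k)=o(\tau_k)$. By (4), $\tau_k=o(\beta_k)$.

Fix a pair. At $x^k$ both members are at least $-2\tau_k$, and their norm is at least $\beta_k$. For large $k$ the larger member is therefore at least $\beta_k/\sqrt2$. Let $u$ and $v$ be the chosen member and the other member, each minus $\tau_{t_k}$. At $x^k$ we have $v\ge\beta_k/2$ and $u\ge-3\tau_k$. Hence $u+v>0$ and $\Phi_i=uv$ near $x^k$. Definition 2.1 gives

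$$u\le\frac{2\epsilon_k}{\beta_k},\qquad \lambda_i^{\Phi,k}|u|\le\frac{2\epsilon_k}{\beta_k},\qquad \mu_j^k|u|\le\epsilon_k.$$

Also, $\lambda_i^{\Phi,k}\nabla\Phi_i=\mu_j^k\nabla u+\lambda_i^{\Phi,k}u\nabla v$. The gradient $\nabla v$ is bounded and $\epsilon_k/\beta_k=o(\beta_k\tau_k)$. Together with Definition 2.1 for the remaining constraints, this gives $c_j(x^k)\le2\tau_k$ and (5).

For $j\notin S$ we have $|c_j(x^k)-\tau_k|>\tau_k/2$. So (5) gives $\mu_j^k\to0$, and (6) follows. □

## 4 Theoretical Properties

### 4.1 Convergence

We begin with $C^1$ data. By Lemma 3.2, the violation at an iterate is small compared with the size of every pair. The nearest feasible point therefore lies on the same branch as the iterate, and this is what makes the error bound sufficient.

**Theorem 4.1.** *Assume (A), and let the error bound hold at $x^*$. Then*

$$-\nabla f(x^*)\in N_{\mathcal Z}(x^*),$$

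*and $x^*$ is M-stationary. The numbers $M_k$ are bounded along the indices with $\beta_k>0$.*

*Proof.* By Theorem 2.1, M-stationarity follows from the inclusion. If $\beta_k=0$, then $-\nabla f(x^k)\in\widehat N_{\mathcal Z}(x^k)$ by Lemma 3.1. If this happens infinitely often, the inclusion follows. It remains to treat a sequence with $\beta_k>0$ for all $k$.

By (2) and Lemma 3.2, $\rho(x^k)\le2\tau_k$. Choose $z^k\in\mathcal Z$ with $\|x^k-z^k\|\le2\kappa\tau_k$. Put $R_k=\sqrt{\beta_k\tau_k}$, so that $R_k\to0$, $\tau_k=o(R_k)$ and $R_k=o(\beta_k)$.

The larger member of each pair is at least $\beta_k/2$ at $x^k$. For large $k$ it stays positive on $\mathcal B(z^k,R_k)$, so the chosen member vanishes on $\mathcal Z\cap\mathcal B(z^k,R_k)$. Thus

$$c_j\le0\quad\text{on }\mathcal Z\cap\mathcal B(z^k,R_k),\quad\text{for all }j\in J.\tag{7}$$

For $j\in S$, continuous differentiability and $\nabla\tau_k\to0$ give

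$$\big(\nabla c_j(x^k)-\nabla\tau_k\big)^T(x^k-z^k)=c_j(x^k)-c_j(z^k)+o(\tau_k)\ge\tau_k/4.$$

Multiplying (6) by the bounded vector $(x^k-z^k)/\tau_k$ yields

$$\sum_{j\in S}\mu_j^k\le8\kappa\|\nabla f(x^k)\|+o(1).$$

Hence $M_k$ is bounded.

Along a subsequence, $\mu^k\to\mu$. Put $\ell=\sum_{j\in S}\mu_jc_j$. Then $\nabla\ell(x^*)=-\nabla f(x^*)$ by (6). Since $\ell(x^k)\ge0$, we also have $-\ell(z^k)=O(\tau_k)$.

Let $y^k$ maximize $\ell(y)-\|y-z^k\|^2/R_k$ over $\mathcal Z\cap\mathcal B(z^k,R_k)$. By (7), $\ell(y^k)\le0$, so

$$\|y^k-z^k\|^2\le-R_k\ell(z^k)=O(R_k\tau_k)=o(R_k^2).$$

The ball constraint is thus inactive for large $k$, and

$$\nabla\ell(y^k)-2(y^k-z^k)/R_k\in\widehat N_{\mathcal Z}(y^k).$$

These vectors converge to $-\nabla f(x^*)$, and $y^k\to x^*$. □

The inclusion in Theorem 4.1 is strictly stronger than M-stationarity, as problem (10) below shows.

For tame data much more is true. The differential relation in (4) is semialgebraic, whereas its solutions are not tame. The next lemma exploits this conflict. In it, $a$ stands for the value of $\beta$ and $b$ for the width.

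**Lemma 4.1.** *Let the data be tame at $x^*$, on an open ball $V$, and fix a branch. Let $E$ be the set of $(a,b)\in(0,\infty)^2$ for which there are $x\in V$, $\nu_0\ge0$ and $\nu_j\ge0$ with $\sum_{j\in J}\nu_j=1$ such that*

$$\beta(x)=a,\qquad \nu_j|c_j(x)-b|\le ab\ \ (j\in J),\qquad \Big\|\nu_0\nabla f(x)+\sum_{j\in J}\nu_j\nabla c_j(x)-\frac{rb}{a^2}\nabla\beta(x)\Big\|\le ab.\tag{8}$$

*Then $E$ is disjoint from some horn.*

*Proof.* The set $E$ is definable. If the claim fails, then $E$ contains a horn $U$ by Lemma 2.1(i). Select $x,\nu_0,\nu_j$ as definable functions of $(a,b)\in U$, and put

$$v=f(x(a,b)),\qquad u_j=c_j(x(a,b))-b.$$

Shrink $U$ so that Lemma 2.1(ii) applies to each $u_j$ and to each coordinate of $x$. Since $x$ is bounded and $\nu_j|u_j|\le ab$, we have uniformly on $U$

$$ab\,\|\partial_bx\|+\sum_j\nu_j|\partial_bu_j|=O(a^{1/2}),\qquad ab\,\|\partial_ax\|+\sum_j\nu_j|\partial_au_j|=O(ba^{-1/2}).$$

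The chain rule gives

$$\nabla\beta^T\partial_bx=0,\quad \nabla\beta^T\partial_ax=1,\quad \nabla c_j^T\partial_bx=1+\partial_bu_j,\quad \nabla c_j^T\partial_ax=\partial_au_j.$$

Multiplying the vector in (8) by $\partial_bx$ and by $\partial_ax$, we obtain

$$\nu_0\,\partial_bv=-1+O(a^{1/2}),\qquad \nu_0\,\partial_av=\frac b{a^2}\big(r+O(a^{3/2})\big).\tag{9}$$

Fix $(a_1,b_1)\in U$. For $\alpha\in\{r/2,\,2r\}$ consider the curve

$$\Gamma_\alpha:\quad b=b_1\exp\Big(\frac\alpha{a_1}-\frac\alpha a\Big),\qquad 0<a\le a_1.$$

For given $a_1$, both curves lie in $U$ if $b_1$ is small enough. Along $\Gamma_\alpha$ we have $db/da=\alpha b/a^2$, so (9) gives

$$\nu_0\frac{dv}{da}=\frac b{a^2}\big(r-\alpha+O(a^{1/2})\big).$$

Choose $a_1$ so small that the last factor has the sign of $r-\alpha$. Then $v$ is strictly increasing in $a$ along $\Gamma_{r/2}$ and strictly decreasing along $\Gamma_{2r}$. For $a<a_1$ it follows that

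$$v<v(a_1,b_1)\ \text{ on }\Gamma_{r/2},\qquad v>v(a_1,b_1)\ \text{ on }\Gamma_{2r}.$$

Both curves decay faster than any power of $a$, so both enter every horn. The definable set $\{(a,b)\in U:v<v(a_1,b_1)\}$ therefore meets every horn and contains none. This contradicts Lemma 2.1(i). □

We can now prove the main result.

**Theorem 4.2.** *Assume (A) with $\beta_k>0$ for all $k$, and let the data be tame at $x^*$.*

*(i) If $\mathcal I^{00}\ne\emptyset$, then $M_k\to0$ and $\nabla f(x^*)=0$. In particular $x^*$ is S-stationary, without any constraint qualification.*

*(ii) If $\mathcal I^{00}=\emptyset$, then $\tau_kM_k\to0$. If in addition the error bound or MPCC-CCP holds at $x^*$, then $x^*$ is S-stationary.*

*Proof.* (i) Here $\beta_k\to0$ and $\tau_k=t_ke^{-r/\beta_k}$, so $(\beta_k,\tau_k)$ eventually lies in every horn. Suppose that $M_k\ge\gamma>0$ along a subsequence. Divide (5) by $M_k$ and use (4). For large $k$ this gives (8) with

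$$x=x^k,\qquad (a,b)=(\beta_k,\tau_k),\qquad \nu_0=1/M_k,\qquad \nu_j=\mu_j^k/M_k,$$

which contradicts Lemma 4.1. Hence $M_k\to0$, and (5) gives $\nabla f(x^*)=0$.

(ii) Now $\beta(x^*)>0$, so $\nabla\tau_k=O(\tau_k)$ by (4). Suppose that $\tau_k\sum_{j\in S}\mu_j^k\ge\gamma>0$ along a subsequence. Dividing (6) by $\sum_{j\in S}\mu_j^k$ shows that, for some $L$, a point $(x^*,0,\bar\nu)$ lies in the closure of the definable set

$$\Big\{(x,b,\nu):\ x\in V,\ b>0,\ \tfrac b2\le c_j(x)\le2b\ (j\in S),\ \nu\ge0,\ \sum_{j\in S}\nu_j=1,\ \Big\|\sum_{j\in S}\nu_j\nabla c_j(x)\Big\|\le Lb\Big\}.$$

Take a definable curve $(x(s),b(s),\nu(s))$ in this set that tends to that point as $s\downarrow0$. For small $s$ it is $C^1$ with monotone coordinates. Hence $x(\cdot)$ has finite length and $\dot b>0$.

Write $\dot c_j$ for the derivative of $c_j(x(s))$. The definable ratio $\dot c_j/\dot b$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule this limit equals that of $c_j/b$, which is at least $1/2$. For small $s$ we get

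$$\frac{\dot b}4\le\sum_{j\in S}\nu_j\dot c_j\le Lb\,\|\dot x\|.$$

So $\log b(s)$ stays bounded as $s\downarrow0$, which contradicts $b(s)\to0$. Since $\mu_j^k\to0$ outside $S$, we conclude that $\tau_kM_k\to0$.

Consequently $M_k\nabla\tau_k\to0$, and (6) becomes

$$\sum_{j\in S}\mu_j^k\nabla c_j(x^k)\to-\nabla f(x^*).$$

Each $c_j$ with $j\in S$ vanishes at $x^*$, and $\mathcal I^{00}=\emptyset$. The sums therefore belong to $K(x^k)$, and MPCC-CCP gives M-stationarity. Under the error bound, Theorem 4.1 gives the same. Without biactive pairs, M-stationarity is S-stationarity. □

Applying Theorem 4.2 to convergent subsequences and using Lemma 3.1 gives the following statement.

**Corollary 4.1.** *Let the data be tame at every point, and suppose that each step of Algorithm 1 returns a KKT point. If the algorithm stops, it does so at an S-stationary point. Otherwise, an accumulation point is S-stationary as soon as it has a biactive pair, satisfies the error bound, or satisfies MPCC-CCP.*

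Thus a biactive point with $\nabla f\neq0$ is never approached from outside $\mathcal Z$. The algorithm reaches it only by landing on it, and then it is S-stationary.

Smoothness cannot replace tameness in Theorem 4.2.

**Example 4.1.** Minimize the $C^\infty$ function $f(x)=-x_2+\vartheta(\|x\|)^2$ subject to $0\le x_1\perp x_2\ge0$. For small $t$, choose $x$ with $\vartheta(\|x\|)=t/2$, $x_2=t^2/2$ and $x_1>0$. Then $x_2=\tau_t(x)<x_1$ and

$$\nabla f=-(0,1)+\nabla\tau_t,\qquad \nabla\Phi_1=(x_1-\tau_t)\big((0,1)-\nabla\tau_t\big).$$

These are KKT points, and they converge to the origin. There $(\lambda^G,\lambda^H)=(0,-1)$, so the limit is M-stationary but not S-stationary.

### 4.2 Existence of Lagrange Multipliers of the Relaxed Sub-problems

In [14], regularity of the sub-problems is proved under MPCC-LICQ. Away from biactive points, much less is needed here.

**Theorem 4.3.** *Let $x^*\in\mathcal Z$. Suppose that the error bound holds at $x^*$ or that the constraint functions are tame at $x^*$. Then there are $\bar t>0$ and a neighbourhood $W$ of $x^*$ such that, for $0<t\le\bar t$, MFCQ holds at every feasible point $x\in W$ of $(R_t)$ with $\beta(x)>0$.*

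*Proof.* Otherwise there are $t_k\to0$ and feasible points $x^k\to x^*$ with $\beta_k>0$ at which MFCQ fails. Each $x^k$ is then a KKT point for the objective $f\equiv0$, with a non-zero multiplier. By Lemma 3.2, $M_k>0$ for large $k$, so we may rescale the multiplier to obtain $M_k=1/\tau_k\to\infty$. Under the error bound this contradicts Theorem 4.1. For tame constraints it contradicts Theorem 4.2. □

Theorems 4.1 and 4.2 therefore also apply to convergent sequences of local minimizers of the sub-problems. Those with $\beta>0$ are eventually KKT points. Those with $\beta=0$ are local minimizers of (MPCC) and satisfy $-\nabla f\in\widehat N_{\mathcal Z}$, which is all that the proof of Theorem 4.1 uses.

A local minimizer with $\beta=0$ has multipliers in $(R_t)$ exactly when it is S-stationary. This is the case under MPCC-LICQ [16].

Strict biactive minimizers with $\nabla f\ne0$ are recovered exactly. The scheme of [18] has a comparable property for S-stationary solutions.

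**Corollary 4.2.** *Let $x^*$ be a strict local minimizer of (MPCC) with $\mathcal I^{00}\ne\emptyset$ and $\nabla f(x^*)\ne0$, and let the data be tame at $x^*$. Then $x^*$ is a strict local minimizer of $(R_t)$ for all small $t$.*

*Proof.* Take a closed ball around $x^*$ on which $x^*$ is the unique minimizer of (MPCC). Let $t_k\to0$, and let $x^k$ be any minimizer of $(R_{t_k})$ on this ball. Then $f(x^k)\le f(x^*)$ and accumulation points are feasible, so $x^k\to x^*$.

If $\beta_k>0$ infinitely often, Theorems 4.3 and 4.2(i) give $\nabla f(x^*)=0$, which is excluded. Hence $x^k\in\mathcal Z$ for large $k$, and so $x^k=x^*$. □

### 4.3 The Tolerance for $\epsilon$-stationary Points

Assumption (A) allows $\epsilon_k=o(\beta_k^2\tau_k)$. For Theorem 4.2 this is sharp up to a power of $\beta_k$.

**Example 4.2.** Keep the constraints and the points of Example 4.1, but take $f(x)=-x_2$. With the multiplier $(x_1-\tau_t)^{-1}$, the only non-zero residual is $-\nabla\tau_t$. These points are thus $\epsilon$-stationary with $\epsilon=r\beta^{-2}\tau_t$. The data are linear, and the limit is not S-stationary.

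The tolerance matters only when multipliers diverge. If all multipliers of $(R_{t_k})$, including $\lambda^{\Phi,k}$, remain bounded, then any $\epsilon_k\to0$ gives a limit that is a KKT point of the problem with $\tau\equiv0$. By the computation in Lemma 3.1, that limit is S-stationary.

## 5 Comparison with Other Relaxation Methods

The width $\tau_t$ closes all wings when one pair becomes biactive, and it does so faster than any power. We show that classical schemes cannot do without these two features.

Let $\mathcal C=\{(a,b):0\le a\perp b\ge0\}$, and let $D_k\subset\mathbb R^4$ be closed sets with $\limsup_kD_k\subset\mathcal C\times\mathcal C$. Consider the scheme that, for every problem with $q=2$, keeps $f,g,h$ and replaces the complementarity constraints by $(G_1,H_1,G_2,H_2)\in D_k$. Put

$$Y_k=\{x\in[0,1]^3:(x_1,x_2,1,x_3)\in D_k\},\qquad Q=\{x\ge0:\ x_1\le2(x_2+x_3),\ x_2\le2(x_1+x_3)\}.$$

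**Theorem 5.1.**

*(i) Suppose that $Q\cap Y_k$ contains a non-zero point for infinitely many $k$. Then, for some polynomial MPCC, local minimizers of a subsequence of the sub-problems converge to a point that satisfies the error bound but is not weakly stationary.*

*(ii) Suppose that the hypothesis of (i) holds, or that for some integer $N\ge2$ infinitely many $Y_k$ contain a point with $\min(x_1,x_2)+x_3>\max(x_1,x_2)^N$. Then, for some MPCC with affine constraints and polynomial objective, local minimizers of a subsequence of the sub-problems lie outside $\mathcal Z$ and converge to a point that is not S-stationary.*

*Proof.* Limits of points of $Y_k$ belong to $Y=\{x\ge0:x_1x_2=0=x_3\}$, and $Q\cap Y=\{0\}$.

Assume first the hypothesis of (i). Let $x^k$ maximize $\ell(x)=x_1+x_2+x_3$ on $Q\cap Y_k$. Then $x^k\ne0$, so $x^k\notin Y$, and $x^k\to0$. Pass to a subsequence with $x_1^k\ge x_2^k$. If there is none, exchange the roles of the two inequalities defining $Q$.

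Since $x^k\neq0$, we have $x_2^k<2(x_1^k+x_3^k)$. The upper bounds $x\le1$ are also inactive for large $k$. Hence $x^k$ is a local minimizer of the $k$-th sub-problem of

$$\min\ -\ell(x)\quad\text{s.t.}\quad x\ge0,\quad x_1\le2(x_2+x_3),\quad 0\le x_1\perp x_2\ge0,\quad 0\le1\perp x_3\ge0.\tag{10}$$

The feasible set of (10) is the ray spanned by $(0,1,0)$, which is a descent direction. So the origin is not S-stationary, and (ii) holds in this case.

For (i), add a variable $y$ and the constraint $y^2\le\ell(x)$ to (10), and minimize $-y$. The points $(x^k,\sqrt{\ell(x^k)})$ are local minimizers of the sub-problems and converge to the origin. There every constraint has zero derivative in $y$, so the origin is not weakly stationary.

To check the error bound, note that near the origin $|x_3|\le\rho$ and $x_1\ge-\rho$. Either $x_1\le\rho$ or $x_2\le\rho$, and in both cases $x_1\le5\rho$. Hence $y^2\le x_2+7\rho$. The feasible point $(0,\max(x_2,y^2),0,y)$ is therefore within $13\rho$ of $(x,y)$. This proves (i).

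It remains to prove (ii) when $Q\cap Y_k\subset\{0\}$ for all large $k$. Along the given subsequence, let $x^k$ maximize $\min(x_1,x_2)+x_3-\max(x_1,x_2)^N$ on $Y_k$. The maximum is positive, while this function is non-positive on $Y$ and vanishes there only at the origin. So $x^k\notin Y$ and $x^k\to0$.

Since $x^k\notin Q$, we have $x_1^k\ne x_2^k$, say $x_1^k>x_2^k$ along a subsequence. Then $x^k$ is a local minimizer of the $k$-th sub-problem of

$$\min\ x_1^N-x_2-x_3\quad\text{s.t.}\quad x\ge0,\quad 0\le x_1\perp x_2\ge0,\quad 0\le1\perp x_3\ge0.$$

Again $(0,1,0)$ is a feasible descent direction at the origin. □

The hypothesis of (i) holds for all the classical schemes. For small $w>0$, the set $Y_k$ contains $(0,0,w)$ for the schemes of [17, 11, 13, 14] and $(w,w,0)$ for that of [18]. For the scheme of [9] it contains $(t_k,t_k,0)$.

In (10) the origin is M-stationary: take the multiplier $1$ for $x_1\le2(x_2+x_3)$ and $(\lambda_1^G,\lambda_1^H)=(0,-3)$. However, $-\nabla f\notin N_{\mathcal Z}(0)$. So Theorem 4.1 already excludes this spurious limit.

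## 6 Concluding Remarks

With a common flat width, the butterfly relaxation has M-stationary limits under the error bound alone. For tame data it stops at, or converges to, S-stationary points, and it needs a constraint qualification only at limits without biactive pairs. Theorem 5.1 shows that a data-independent relaxation of the complementarity set alone can offer such guarantees for local minimizers only if it closes its wings at biactive points.

Three limitations remain. For data that are not tame, we do not prove convergence under MPCC-CCP alone, so the result of [15] is not contained in ours. Biactive minimizers that are not S-stationary have no multipliers in $(R_t)$. Finally, we report no numerical experiments, and the exponentially small width near biactive points will require care in finite precision.
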